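# The Price of Completeness for Weighted Envy-Freeness up to One Item

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents have equal entitlements, every partial allocation that is envy-free up to one item can be replaced by a complete one with the same property in which no agent is worse off. We ask whether this remains true for weighted envy-freeness up to one item (WEF1) under additive valuations, and show that it does not. In the worst case over all weights, the factor by which some agent's utility must drop is exactly $2$ for two agents and $2^{\Theta(n)}$ for $n$ agents. These lower bounds hold even if only one nearly worthless item is left over and all items may be reassigned. With at most $t$ distinct weights, where $2\le t\le n$, the worst-case factor is $(2n/t)^{\Theta(t)}$, and it can exceed $\sqrt n$ when every weight is $1$ or $10$. In contrast, a complete allocation that hurts no agent and satisfies a $1/2$-approximation of WEF1 can be computed in polynomial time, and the constant $1/2$ is optimal.

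## 1 Introduction

Fair division often starts from an existing arrangement. Heirs settle an estate and later find another heirloom, or the co-owners of a facility agree on a schedule and then an extra time slot opens up. In such cases one would like to hand out the remainder, restore fairness, and leave nobody worse off than before.

With equal entitlements, this is always possible under *envy-freeness up to one item (EF1)*. The envy cycle elimination algorithm of Lipton et al. [2004] can be started from any partial EF1 allocation, and it reaches a complete EF1 allocation without lowering any agent's utility. An algorithm designer may therefore secure utility guarantees with some of the items and deal with the rest afterwards.

Chakraborty, Igarashi, Suksompong, and Zick [2021a] extended EF1 to agents with weights, introducing *weighted envy-freeness up to one item (WEF1)* and a weak variant (WWEF1). They proved that complete WEF1 allocations exist for additive valuations, but observed that the natural weighted version of envy cycle elimination fails. This prompts our question: is it only the algorithm that fails, or also the guarantee behind it?

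Suppose that Alice and Bob have the following values.

| | Each of two paintings | Each of two chairs | A lamp |
|---|---|---|---|
| Alice (weight 5) | 25 | 10 | 1 |
| Bob (weight 1) | 50 | 5 | 1 |

Giving the paintings to Alice and the chairs to Bob is WEF1. Now let us insist on allocating the lamp. If Alice keeps both paintings, then WEF1 forces Bob to keep both chairs, and whoever receives the lamp is envied by more than one item. Hence Alice must give up a painting, and her utility falls from $50$ to at most $46$. In this article, we study how large such a loss can be. We call the worst-case factor the *price of completeness*.

### 1.1 Our Contributions

We assume additive, non-negative valuations throughout, and we allow all items to be reassigned.

In Section 3, we prove lower bounds. The price can exceed $\sqrt n$ already for weights in $\{1,10\}$. For arbitrary weights it is at least $2^{\lfloor n/6\rfloor-1}$. In that construction, allocating a single item of arbitrarily small value forces roughly half of the agents to lose all but an exponentially small fraction of their utility.

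In Section 4, we prove upper bounds. The price is exactly $2$ for two agents. For $n$ agents it is at most $n2^n$, regardless of the weights and the number of items. More precisely, it is $(2n/t)^{\Theta(t)}$ when there are at most $t$ distinct weights and $2\le t\le n$. Exponential losses require widely spread weights, since the loss is also at most $n(1+w_{\max}/w_{\min})$. The upper bounds for $n$ agents are existence results.

In Section 5, we relax the fairness of the final allocation. All losses can be avoided, in polynomial time, if we settle for $\frac12$-WEF1, and no constant above $\frac12$ has this property. For $\frac45$-WEF1 and for WWEF1, the loss can still be $2^{\Omega(n/\log n)}$ for infinitely many $n$.

### 1.2 Related Work

The counterexample of Chakraborty et al. [2021a] concerns one algorithm and does not rule out other ways of completing an allocation. To our knowledge, the utility cost of completing a WEF1 allocation has not been studied. Chakraborty et al. [2021b] showed that the weighted picking sequence is resource-monotone. That result compares two outputs of a fixed rule, whereas we start from an arbitrary WEF1 allocation. Prakash HV et al. [2024] studied a different completion problem, in which the allocated items are frozen.

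The closest phenomenon is the *dumping paradox* of Arzi et al. [2011]. They showed that in envy-free cake cutting with connected pieces, discarding some cake can raise the utilitarian welfare by a factor of $\Theta(\sqrt n)$. Their paradox disappears without connectivity, while ours needs no constraint on the bundles. For envy-freeness up to any item (EFX), Chaudhury et al. [2020] found a partial EFX allocation such that every complete EFX allocation hurts some agent.

Our general upper bound uses prices and bang-per-buck ratios, following Barman et al. [2018]. Reassigning items along a forest is an idea from Barman and Krishnamurthy [2019], and our combination of it with a perturbation is modeled on Mahara [2025]. Matching one item to each agent before dividing the rest is familiar from Nash welfare approximation [Garg et al., 2020]. Exchanging a bundle for withheld items, as we do in Section 5, was used by Chaudhury et al. [2021].

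## 2 Preliminaries

There is a set $N=[n]$ of $n\ge2$ agents and a set $O$ of $m$ items. Agent $i$ has a weight $w_i>0$ and an additive valuation $v_i:2^O\to\mathbb R_{\ge0}$. An *allocation* $A$ consists of disjoint bundles $A_1,\dots,A_n$. Items in none of the bundles are *withheld*, and $A$ is *complete* if there are no such items. We call $v_i(A_i)$ the *utility* of agent $i$ and $v_i(A_i)/w_i$ her *rate*.

For a bundle $S$, let $\mu_i(S)=\max_{o\in S}v_i(o)$, with $\mu_i(\emptyset)=0$, and let $v_i^-(S)=v_i(S)-\mu_i(S)$. The function $v_i^-$ is monotone and satisfies $v_i^-(S\cup S')\le v_i^-(S)+v_i(S')$. If $S$ contains two items that $i$ values at $x$ or more each, then $v_i^-(S)\ge x$.

**Definition 2.1.** Let $\beta\in(0,1]$. Under an allocation $A$, agent $i$ is *$\beta$-WEF1* towards agent $j$ if
$$\frac{v_i(A_i)}{w_i}\ge\beta\cdot\frac{v_i^-(A_j)}{w_j},$$
and *WWEF1* towards $j$ if
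$$\frac{v_i(A_i)}{w_i}\ge\frac{v_i(A_j)}{w_j}-\frac{\mu_i(A_j)}{\min\{w_i,w_j\}}.$$
The allocation has one of these properties if it holds for all $i,j$. We write WEF1 for $1$-WEF1.

When $w_i\ge w_j$, the WEF1 and WWEF1 conditions of $i$ towards $j$ coincide.

**Definition 2.2.** An allocation $B$ is an *$L$-completion* of $A$ if $B$ is complete and $v_i(B_i)\ge v_i(A_i)/L$ for all $i$. The *price of completeness* $P(n,t)$ is the infimum of all $L\ge1$ such that, in every instance with $n$ agents and at most $t$ distinct weights, every WEF1 allocation has a WEF1 $L$-completion. We write $P(n)=P(n,n)$.

We do not require that $A_i\subseteq B_i$. Envy cycle elimination shows that $P(n,1)=1$.

We use one further known result, which is obtained by a picking sequence.

**Lemma 2.3** (Chakraborty et al. [2022, Theorem 3.3 with $x=0$])**.** *For any $R\subseteq O$, one can compute in polynomial time a partition $(C_1,\dots,C_n)$ of $R$ such that for all $i,j$,*
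$$\frac{v_i(C_j)}{w_j}\le\frac{v_i(C_i)+\mu_i(C_j)}{w_i}.$$

In our constructions, all unspecified values are zero.

## 3 Lower Bounds

### 3.1 Bounded Weights

We begin with a small construction that contains the main idea. An agent who loses a little utility becomes less tolerant of the bundles of others, and many such agents together can force a large loss on someone else.

**Proposition 3.1.** *For every integer $s\ge2$, there is an instance with $n=s^2-s+1$ agents and weights in $\{1,10\}$, and a WEF1 allocation withholding one item, that has no WEF1 $L$-completion with $L<s$. In particular, the loss exceeds $\sqrt n$.*

*Proof.* Let $d=\binom s2$. There are agents $H_1,\dots,H_d$ of weight $10$ and agents $G_1,\dots,G_d,V$ of weight $1$, with indices taken modulo $d$. The allocation $A$ gives $s$ *personal* items to $V$ and two personal items to every other agent, and it withholds an item $g$. Number the pairs of $V$'s personal items from $1$ to $d$. The values per item are as follows.

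- $V$ values her personal items at $1/s$.
- $H_c$ values her personal items at $5$, those of $G_{c+1}$ at $1$, the items in the $c$-th pair of $V$ at $1$, and $g$ at $1/2$.
- $G_c$ values her personal items at $1/2$, those of $H_c$ at $10$, and $g$ at $1/4$.

Every rate under $A$ is $1$, and $v_i^-(A_j)\le w_j$ for all $i\neq j$. Hence $A$ is WEF1.

Let $B$ be a complete WEF1 allocation, and suppose that $V$ holds the $c$-th pair. Then $H_c$ needs utility at least $10$. She must hold both of her personal items, since otherwise she gets at most $9.5$. Then $G_c$ needs utility at least $1$, so she also holds both of her personal items. This in turn forces $H_{c-1}$ to have utility at least $10$. Going around the cycle, we find that every agent other than $V$ holds both of her personal items.

Now consider who holds $g$. If it is $H_e$ for some $e$, then $G_e$ has rate $1$ but needs rate at least $1.025$. If it is $G_{e+1}$ or $V$, then $H_e$ or $H_c$, respectively, needs rate at least $1.5$ but has rate at most $1.4$. Each case is a contradiction. Thus $V$ holds at most one of her personal items, and her utility is at most $1/s$. ∎

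### 3.2 Arbitrary Weights

With more distinct weights, the losses can be made to multiply.

**Theorem 3.2.** *Let $r\ge1$ and $h\ge0$ be integers, $d=\binom{2r}2$, $n\ge(h+2)d$, and $\varepsilon>0$. There is an instance with $n$ agents and $\max\{h,1\}+1$ distinct weights, a WEF1 allocation $A$, and disjoint sets $N_0,\dots,N_h$, each consisting of $d$ agents with positive utility under $A$, such that:*

1. *$A$ withholds a single item $g$, and $v_i(g)\le\varepsilon\, v_i(A_i)$ for all $i$;*
2. *every complete WEF1 allocation $B$ satisfies $v_i(B_i)\le\left(\frac1{2r^\ell}+\varepsilon\right)v_i(A_i)$ for all $\ell$ and all $i\in N_\ell$.*

The construction has two parts. A *trigger* ensures that the agents in $N_0$ lose about half of their utility. A *tower* passes this loss down through layers of ever lighter agents and multiplies it by $r$ at each step. Each layer is so much lighter than the previous one that the items it gives up cannot compensate the previous layer. We describe the tower in a general form, because we will use it again in Section 5.

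**The tower.** Fix $\beta\in(\frac12,1]$ and integers $q\ge2$, $r\ge1$, $h\ge0$ with $\beta q\ge2r$. Let $d=\binom q2$, $s_0=2$, and $s_\ell=qr^{\ell-1}$ for $\ell\ge1$. We have $\beta s_\ell>2r^\ell-1$ for all $\ell$, so every sufficiently small $\varepsilon>0$ satisfies
$$\frac1{s_\ell}+\varepsilon<\frac{\beta}{2r^\ell-1}\qquad\text{for }0\le\ell\le h.\tag{1}$$
Fix such an $\varepsilon$, and let $K=\lceil2d/\varepsilon\rceil$.

The tower has layers $N_0,\dots,N_h$. Each layer has $d$ agents, labeled by the two-element subsets of $[q]$. The agents in $N_\ell$ have weight $\omega_\ell$, where $\omega_\ell=K^{h-\ell}$ for $\ell\ge1$, and $\omega_0\ge K^h$ may be chosen freely.

Every agent in $N_\ell$ has $s_\ell$ personal items, which she values at $\omega_\ell/s_\ell$ each. For $\ell\ge1$, these items are divided into $q$ numbered blocks of size $r^{\ell-1}$. For $\ell<h$, the agent in $N_\ell$ with label $\{a,b\}$ *watches* blocks $a$ and $b$ of every agent in $N_{\ell+1}$. This means that she values each of the $2r^\ell$ items in these two blocks at $\omega_{\ell+1}/(2r^\ell-1)$.

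If everyone holds her personal items, then all rates are $1$ and WEF1 holds within the tower. Moreover, an agent in $N_\ell$ values all the items she watches at no more than $2d\omega_{\ell+1}\le\varepsilon\omega_\ell$ in total.

**Lemma 3.3.** *Suppose that a tower is part of an instance in which every tower agent $i$ has total value at most $\varepsilon w_i$ for the items other than her personal items. Let $B$ be an allocation in which every tower agent is $\beta$-WEF1 towards all lighter agents, and no agent in $N_0$ holds both of her personal items. Then for each $\ell$, every agent in $N_\ell$ has rate at most $1/s_\ell+\varepsilon$.*

*Proof.* It suffices to show that every tower agent holds at most one of her personal items. We use induction on $\ell$, where the case $\ell=0$ is an assumption.

Suppose that the claim holds for $N_\ell$, and that some $j\in N_{\ell+1}$ holds two of her personal items. These lie in the union of two blocks, so some $i\in N_\ell$ watches both items. By (1),
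$$\beta\cdot\frac{v_i^-(B_j)}{w_j}\ge\frac\beta{2r^\ell-1}>\frac1{s_\ell}+\varepsilon\ge\frac{v_i(B_i)}{w_i},$$
a contradiction. ∎

The trigger must also prevent $g$ from being absorbed by an agent far down the tower. To this end, we fill every lighter bundle exactly to the level that the agents in $N_0$ tolerate.

*Proof of Theorem 3.2.* Take a tower with $\beta=1$ and $q=2r$, so that $s_\ell=2r^\ell$ for all $\ell$. We may assume that $\varepsilon$ satisfies (1), and in particular that $\varepsilon<1/2$. Add one *guard* for each agent in $N_0$, and then add agents who value nothing until there are $n$ agents. All added agents have weight $1$.

Call the agents outside $N_0$ *light*, and let $\lambda$ be their largest weight. If $h\ge1$, then $\lambda=\omega_1$. If $h=0$, then $\lambda=1$, and we put $N_1=\emptyset$. Add an item $g$, together with two *filler* items $x_j,y_j$ for each light agent $j\notin N_1$. The *marked* items are $g$, the fillers, and the personal items of the agents in $N_1$. In addition to the values in the tower, we set the following.

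- Every agent in $N_0$ values each $x_j$ at $\lambda$, each $y_j$ at $w_j$, and $g$ at $1$.
- The guard of $i\in N_0$ values each of her own fillers at $1$, each personal item of $i$ at $2\omega_0$, and every other marked item at $\varepsilon/m$.

An agent in $N_0$ values only her personal items and marked items. Her values for marked items are integers between $0$ and $\lambda$. Every marked item has positive value for some agent in $N_0$. Choose $\omega_0\ge K^h$ so large that each agent in $N_0$ has total value less than $\omega_0\min\{\varepsilon,1/\lambda\}$ for the marked items.

Let $A$ give every agent her personal items and her fillers. For $i\in N_0$ and light $j$, we have
$$v_i^-(A_j)=w_j\qquad\text{and}\qquad v_i(A_j)=w_j+\lambda.$$
So the tower agents, whose rates are $1$, are WEF1 towards everyone. The guard $j$ of $i$ has rate $2$ and $v_j^-(A_i)=2\omega_0$, and she values the bundle of any third agent at less than $1$. Hence $A$ is WEF1. Property 1 holds by construction.

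Let $B$ be a complete WEF1 allocation.

*Step 1: Some agent in $N_0$ lacks one of her personal items.* Suppose not. Every $i\in N_0$ has rate less than $1+1/\lambda$, so $v_i^-(B_j)<w_j+1$ for every light $j$. By integrality, $v_i^-(B_j)\le w_j$. Since $\mu_i(B_j)\le\lambda$, we obtain
$$v_i(B_j)\le v_i(A_j)\qquad\text{for all }i\in N_0\text{ and light }j.\tag{2}$$
Fix $i$ and sum (2) over the light agents. Since $g$ is withheld in $A$ and $v_i(g)>0$, the light agents cannot hold all marked items in $B$. Thus some $i'\in N_0$ holds a marked item in addition to her two personal items.

The guard $j$ of $i'$ then has $v_j^-(B_{i'})>2\omega_0$, so she needs utility greater than $2$. She must therefore hold both of her fillers and a further marked item. This contradicts (2) for an agent in $N_0$ who values the further item.

*Step 2: Every agent in $N_0$ lacks one of her personal items.* The agent from Step 1 has rate at most $1/2+\varepsilon<1$. She values every filler at $1$ or more, so no guard holds both of her fillers. If some $i\in N_0$ held both of her personal items, her guard would need utility at least $2$, but would have at most $1+\varepsilon$.

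Property 2 now follows from Lemma 3.3. ∎

## 4 Upper Bounds

Both of our upper bounds start by reserving one item for each agent. This item compensates its owner for rounding errors, and it is also the item that the other agents disregard.

**Lemma 4.1.** *For every allocation $A$, there is an allocation $F$ with $|F_i|\le1$ for all $i$ such that, if $R$ denotes the set of items withheld by $F$, then*
$$f_i:=v_i(F_i)\ge\max\{\mu_i(A_i),\mu_i(R)\}\qquad\text{for all }i.$$

*Proof.* Consider the allocations with $|F_i|\le1$ and $v_i(F_i)\ge\mu_i(A_i)$ for all $i$. There is at least one, because the bundles $A_i$ are disjoint. Choose one that maximizes $\sum_iv_i(F_i)$. If an agent preferred a withheld item to her bundle, replacing the bundle by that item would increase the sum. ∎

### 4.1 Two Agents

**Theorem 4.2.** *For two agents, every WEF1 allocation has a WEF1 $2$-completion. Moreover, $P(2)=2$.*

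*Proof.* The lower bound is Theorem 3.2 with $r=1$ and $h=0$. For the upper bound, normalize the weights so that $w_1+w_2=1$. Under a complete allocation $B$, agent $i$ is WEF1 towards the other agent $j$ exactly when
$$v_i(B_i)\ge w_i\bigl(v_i(O)-\mu_i(B_j)\bigr).\tag{3}$$

Let $A$ be WEF1. If we add all withheld items to $A_j$, then $j$ remains WEF1 towards $i$. If the result is WEF1 for some $j$, it is a $1$-completion. Otherwise, (3) shows that both agents $i$ satisfy
$$v_i(A_i)<w_i\bigl(v_i(O)-\mu_i(O\setminus A_i)\bigr).\tag{4}$$

Take $F$ and $R$ from Lemma 4.1, divide $R$ by Lemma 2.3, and let $B_i=F_i\cup C_i$. This complete allocation is WEF1, because
$$\frac{v_i^-(B_j)}{w_j}\le\frac{v_i(C_j)}{w_j}\le\frac{v_i(C_i)+f_i}{w_i}=\frac{v_i(B_i)}{w_i}.$$
Furthermore, $\mu_i(B_j)\le\mu_i(O\setminus A_i)+\mu_i(A_i)\le\mu_i(O\setminus A_i)+v_i(B_i)$. Substituting this into (3) and applying (4) gives $v_i(B_i)>v_i(A_i)-w_iv_i(B_i)$. Hence $v_i(A_i)<(1+w_i)v_i(B_i)\le2v_i(B_i)$. ∎

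### 4.2 Any Number of Agents

For more agents, it is not obvious that the price is finite. We show that it is, and that the growth in Theorem 3.2 is the worst possible up to a constant factor in the exponent. The initial allocation only needs to be WWEF1.

**Theorem 4.3.** *Consider an instance with $t$ distinct weights, and let $n_c$ be the number of agents with the $c$-th largest weight. Every WWEF1 allocation, and hence every WEF1 allocation, has a WEF1 $L$-completion with*
$$L=\min\left\{2n\prod_{c=1}^{t-1}(1+n_c),\ \ n\left(1+\frac{w_{\max}}{w_{\min}}\right)\right\}.$$

The idea is to sell the unreserved items in a market where each agent's budget is her weight. Agent $j$ can fare badly only if her old bundle becomes expensive. Agents no heavier than $j$ cannot spend much on that bundle, because their budgets are small. Heavier agents did not envy it by more than one item, so they spend much on it only if they fare badly themselves. This yields a recurrence.

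We need a market outcome in which no agent exceeds her budget.

**Lemma 4.4.** *Let $N'$ be a nonempty set of agents and $R$ a set of items. For each $i\in N'$, let $f_i>0$ satisfy $f_i\ge\mu_i(R)$. Then there are a partition $(C_i)_{i\in N'}$ of $R$ and numbers $\alpha_i>0$ such that, with the prices $p(o)=\max_{k\in N'}v_k(o)/\alpha_k$, every $i\in N'$ satisfies:*

- *(a) $v_i(o)=\alpha_ip(o)$ for all $o\in C_i$;*
- *(b) $\max\{f_i,v_i(C_i)\}\le\alpha_iw_i$;*
- *(c) $\alpha_iw_i\le f_i+v_i(C_i)$.*

*Proof.* Call the values *non-degenerate* if
$$\prod_{a=1}^kv_{i_a}(o_a)\ne\prod_{a=1}^kv_{i_{a+1}}(o_a)$$
for all $k\ge2$, distinct agents $i_1,\dots,i_k$, and distinct items $o_1,\dots,o_k$, where $i_{k+1}=i_1$. We first treat this case.

Given $\alpha$, let $M_i=\{o\in R:v_i(o)=\alpha_ip(o)\}$. The bipartite graph that joins each agent $i$ to the items in $M_i$ is a forest. Indeed, along a cycle we would have $v_{i_a}(o_a)/\alpha_{i_a}=v_{i_{a+1}}(o_a)/\alpha_{i_{a+1}}$ for all $a$, and multiplying these equations would contradict non-degeneracy.

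*Choosing the prices.* Call a pair $(C,\alpha)$ *admissible* if it satisfies (a) and (b). Such a pair exists: take all $\alpha_i$ equal and large, and give each item to an agent who values it most. For each of the finitely many partitions, the admissible vectors $\alpha$ form a closed subset of $\prod_i[f_i/w_i,\infty)$. We can therefore choose an admissible pair that minimizes $\sum_i\alpha_i$. We claim that
$$\alpha_iw_i\le\max\{f_i,v_i(M_i)\}\qquad\text{for all }i.\tag{5}$$
If this fails for some $i$, give all of $M_i$ to $i$ and decrease $\alpha_i$ slightly. Agent $i$ still satisfies (a) and (b). The prices outside $M_i$ do not change, and the other bundles only shrink, so the other agents also satisfy (a) and (b). This contradicts minimality.

*Adjusting the bundles.* Keep $\alpha$ fixed, and root each tree of the forest at an agent. Process the agents in order of increasing depth. In her turn, agent $i$ goes through those of her child items that she does not hold. She takes each one from its holder if her bundle's value then remains at most $\alpha_iw_i$. This preserves (a) and (b).

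An item can be taken only by its parent. The parent of an item held by $i$ is either $i$ or an agent processed earlier, so $i$ loses nothing after her turn. If she declined an item, then (c) holds, since that item is worth at most $f_i$. Otherwise she holds all of $M_i$ except possibly her parent item, and (c) follows from (5).

*General values.* The degenerate values lie in the zero sets of finitely many nonzero polynomials. So the given values are a limit of non-degenerate ones in which each $v_i(o)$ lies in $[0,f_i]$. By (b) and (c), the corresponding numbers $\alpha_i$ lie in $[f_i/w_i,(|R|+1)f_i/w_i]$. Along a subsequence, the partition is constant and $\alpha$ converges to a positive vector. Conditions (a)–(c) hold in the limit. ∎

*Proof of Theorem 4.3.* Let $A$ be WWEF1. Take $F$, $R$, and $f_i$ from Lemma 4.1, and let $N'=\{i:f_i>0\}$. Every agent $i\notin N'$ has $v_i(A_i)=v_i(R)=0$. However $R$ is added to $F$, such an agent loses nothing and is WEF1 towards everyone. We may thus assume that $N'\ne\emptyset$ and verify the requirements only for $N'$.

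Apply Lemma 4.4, set $C_i=\emptyset$ for $i\notin N'$, and let $B_i=F_i\cup C_i$. Then $B$ is complete. Write $p(S)$ for the total price of $S\subseteq R$. By (a) and (b), we have $p(C_k)\le w_k$ for all $k$. Hence
$$v_j(C_k)\le\alpha_jp(C_k)\le\alpha_jw_k\qquad\text{for all }j\in N',\ k\in N.\tag{6}$$
Together with (c), this gives $v_j^-(B_k)/w_k\le\alpha_j\le v_j(B_j)/w_j$. So $B$ is WEF1.

For $j\in N'$, define $L_j=v_j(A_j)/(\alpha_jw_j)$. Since $v_j(B_j)\ge\alpha_jw_j$, it suffices to show that $L_j\le L$. Each item in $A_j$ is worth at most $f_j\le\alpha_jw_j$ to agent $j$, and at most $n$ of these items are allocated by $F$. Therefore
$$v_j(A_j)\le n\alpha_jw_j+\sum_{k\in N'}v_j(A_j\cap C_k).\tag{7}$$
Applying (6) to each term of the sum gives $L_j\le n+nw_{\max}/w_{\min}$.

For the other bound, fix $k\in N'$ and let $S=A_j\cap C_k$.

*Case I: $w_k\le w_j$.* By (6), we have $v_j(S)\le\alpha_jw_j$.

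*Case II: $w_k>w_j$.* Agent $k$ is WEF1 towards $j$ under $A$, so
$$v_k^-(S)\le v_k^-(A_j)\le w_j\cdot\frac{v_k(A_k)}{w_k}=\alpha_kw_jL_k.$$
By (a), deleting at most one item from $S$ leaves a set of price at most $w_jL_k$. Thus $v_j(S)\le f_j+\alpha_jw_jL_k\le\alpha_jw_j(1+L_k)$.

Substituting both cases into (7), we obtain
$$L_j\le2n+\sum_{k\in N':\,w_k>w_j}L_k.$$
Let $Q_c$ be $2n$ plus the sum of $L_k$ over the agents in $N'$ who have one of the $c-1$ largest weights. Then $L_j\le Q_c$ whenever $j$ has the $c$-th largest weight. Hence $Q_1=2n$ and $Q_{c+1}\le(1+n_c)Q_c$. It follows that $L_j\le Q_t\le2n\prod_{c<t}(1+n_c)$ for all $j\in N'$. ∎

**Corollary 4.5.** *For all $n\ge2$,*
$$2^{\lfloor n/6\rfloor-1}\le P(n)\le n2^n.$$
*For all $2\le t\le n$, we have $\log P(n,t)=\Theta\bigl(t\log(2n/t)\bigr)$, with absolute implied constants.*

*Proof.* The product in Theorem 4.3 is at most $2^{n-1}$, which gives $P(n)\le n2^n$. The lower bound on $P(n)$ is trivial for $n<12$. For $n\ge12$, apply Theorem 3.2 with $r=2$ and $h=\lfloor n/6\rfloor-2$, and let $\varepsilon\to0$.

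By the AM–GM inequality, Theorem 4.3 also gives $P(n,t)\le2n\bigl(1+\frac n{t-1}\bigr)^{t-1}$. The logarithm of this bound is $O(t\log(2n/t))$. For the matching lower bound, we apply Theorem 3.2 in three ranges.

- If $n\ge12t$, take $h=t-1$ and $r=\lfloor\sqrt{n/(3t)}\rfloor\ge2$. Then $(h+2)\binom{2r}2\le3tr^2\le n$, so $P(n,t)\ge2r^{t-1}$.
- If $12\le n<12t$, take $r=2$ and $h=\lfloor n/12\rfloor-1$. Then $P(n,t)\ge2^{\lfloor n/12\rfloor}$, while $t\log(2n/t)=O(n)$.
- If $n<12$, take $r=1$ and $h=0$ to get $P(n,t)\ge2$. ∎

## 5 Completion under Weaker Fairness Notions

We have so far insisted on WEF1 and measured the loss in utility. We now ask how much fairness must be given up to avoid any loss.

**Theorem 5.1.** *Every WEF1 allocation has a $\frac12$-WEF1 $1$-completion, which can be computed in polynomial time. For every $\beta>\frac12$, there is an instance in which some WEF1 allocation withholding one item has no $\beta$-WEF1 $1$-completion.*

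*Proof.* **The algorithm.** As long as some agent values a withheld item more than her whole bundle, give her that item alone and withhold her old bundle. Each exchange preserves WEF1 and lowers no utility. An agent makes at most $m$ exchanges, since she takes a strictly better item each time.

Let $A$ be the resulting allocation and $R$ its set of withheld items, so that $\mu_i(R)\le v_i(A_i)$ for all $i$. Divide $R$ by Lemma 2.3, and let $B_i=A_i\cup C_i$. Then $B$ is a $1$-completion, and
$$\frac{v_i^-(B_j)}{w_j}\le\frac{v_i^-(A_j)}{w_j}+\frac{v_i(C_j)}{w_j}\le\frac{v_i(A_i)+v_i(C_i)+\mu_i(R)}{w_i}\le\frac{2v_i(B_i)}{w_i}.$$

**Optimality.** Let $s\ge3$ be an integer, $\theta=1-1/s$, and $D=s\binom s2$. There are levels $1,\dots,T$ of $D$ agents each, and the agents at level $\tau$ have weight $W_\tau=\theta^\tau$. Choose $T\ge2$ such that $(2D+1)W_T<W_1/s$. Write $\tau^+=\tau+1$ for $\tau<T$, and $T^+=1$. At each level, every two-element subset of $[s]$ is the label of $s$ agents.

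Each agent $i$ has $s$ numbered personal items, which she values at $w_i/s$ each. There is one further item $g$. An agent at level $\tau^+$ with label $\{a,b\}$ values items $a$ and $b$ of every agent at level $\tau$ at $W_\tau$ each, and she values $g$ at $\theta^3W_\tau$. Giving everyone her personal items yields a WEF1 allocation in which all rates are $1$.

Let $B$ be a $1$-completion of this allocation. An agent at level $1$ values each of her personal items more than all her non-personal items together. So she keeps all her personal items, and her rate is less than $1+1/s$.

Suppose that $g$ goes to an agent $j$ at level $\tau$. By induction on the level, every agent other than $j$ at levels $2,\dots,\tau$ keeps all her personal items, because nothing else of value is available to her. Agent $j$ keeps at least two of hers, say items $a$ and $b$. This is clear if $\tau=1$. If $\tau>1$, keeping at most one would leave her with rate at most $1/s+\theta^2<1$.

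Some agent $i$ at level $\tau^+$ with label $\{a,b\}$ has rate less than $1+1/s$. We have already shown this for $\tau=T$. For $\tau<T$, at most $s-2$ personal items of level $\tau$ have changed hands. One of the $s$ agents with this label therefore receives none of them, and her rate is at most $1$.

Since $v_i^-(B_j)/w_j\ge1+\theta^3$, the allocation $B$ can be $\beta$-WEF1 only if
$$\beta<\frac{1+1/s}{1+\theta^3}.$$
The right-hand side tends to $1/2$ as $s\to\infty$. ∎

Milder relaxations still allow nearly exponential losses. In particular, large losses are not an artifact of the exact ties in Theorem 3.2.

**Theorem 5.2.** *For every $h\ge2$, there is an instance with $O(h\log h)$ agents in which some WEF1 allocation has no $L$-completion with $L<2^h$ that is $\frac45$-WEF1 or WWEF1.*

We replace the trigger of Theorem 3.2 by a ring of levels like the one above. Each tower agent can now absorb one withheld item, so we withhold more items than there are tower agents.

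*Proof.* Take a tower with $\beta=4/5$, $q=5$, $r=2$, and $\omega_0=K^h$. It has $10(h+1)$ agents. Let $z=10(h+1)+1$, and add items $g_1,\dots,g_z$.

Add a *ring* with levels $1,\dots,T$, where each level has one agent of each color $c\in[z]$. The weight at level $\tau$ is $W_\tau=0.95^\tau W$, for a number $W$ chosen below. Let $T\ge2$ be the smallest integer with $(2z+1)W_T\le W_1/200$. Then $T=O(\log z)$, so there are $O(h\log h)$ agents. Define $\tau^+$ as before.

Each ring agent $i$ has two personal items, which she values at $w_i/2$ each. The agent of color $c$ at level $\tau^+$ also values:

- each personal item of each agent at level $\tau$ at $W_\tau$;
- the item $g_c$ at $0.27W_\tau$;
- each $g_{c'}$ with $c'\neq c$ at $2\omega_0$, and each personal item of an agent in $N_0$ at $\omega_0$.

Choose $W$ so large that the values in the last line sum to at most $W_T/200$. Then every ring agent is heavier than every tower agent, and she values each of $g_1,\dots,g_z$ at $2\omega_0$ or more. Giving everyone her personal items yields a WEF1 allocation in which all rates are $1$.

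Let $B$ be a complete allocation that is $\frac45$-WEF1 or WWEF1. In either case, every agent is $\frac45$-WEF1 towards all lighter agents. We claim that some ring agent has rate less than $4/5$. Suppose not.

An agent at level $1$ has total value at most $W_1/100$ for the items other than her personal items. So she keeps both personal items and has rate at most $1.01$. If all agents at a level $\tau<T$ keep their personal items, then an agent at level $\tau+1$ who lacks one of hers has rate at most
$$0.5+\frac{0.27}{0.95}+0.005<0.8.$$
By induction, every ring agent keeps both of her personal items.

No tower agent holds two of the items $g_1,\dots,g_z$, since an agent at level $1$ would then need rate at least $1.6$. By the choice of $z$, some $g_c$ is held by a ring agent $j$, say at level $\tau$. The agent $i$ of color $c$ at level $\tau^+$ has rate at most $1.005$. However,
$$v_i(B_j)\ge2.27W_\tau,\qquad\mu_i(B_j)=W_\tau,\qquad\min\{w_i,w_j\}\ge0.95W_\tau.$$
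So $\frac45$-WEF1 requires her rate to be at least $0.8\cdot1.27=1.016$, and WWEF1 requires it to be at least $2.27-1/0.95>1.2$. This contradiction proves the claim.

The ring agent with rate less than $4/5$ is $\frac45$-WEF1 towards every agent in $N_0$. Hence no agent in $N_0$ holds both of her personal items. By Lemma 3.3 and (1), every agent in $N_h$ has rate less than $0.8/(2^{h+1}-1)<2^{-h}$. ∎

## 6 Discussion and Future Work

We have shown that no weighted algorithm can retain the completion guarantee of envy cycle elimination. Under WEF1 or WWEF1, a utility guarantee proved for a partial allocation need not carry over to any complete allocation, even approximately within a polynomial factor. If the partial allocation is WEF1 and the final one only needs to be $\frac12$-WEF1, every such guarantee carries over in full.

Several quantitative questions remain. Our bounds place the exponential growth rate of $P(n)$ between $2^{1/6}$ and $2$. For weights in $\{1,10\}$, they leave a gap between $\sqrt n$ and $O(n)$. We also do not know how fast the loss grows for $\beta$-WEF1 completions with $1/2<\beta<4/5$, or whether the logarithmic factor in Theorem 5.2 can be removed.

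Finally, the proof of Theorem 4.3 relies on compactness. It would be interesting to obtain the same guarantee in polynomial time, or together with Pareto optimality.
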